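# Demand-Oblivious Bayesian Transaction Fee Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gafni and Yaish showed that the direct-revelation form of Bitcoin's transaction fee mechanism (TFM) is efficient, Bayesian incentive-compatible (BIC), myopic miner incentive-compatible (MMIC) and off-chain-agreement (OCA) proof. Its fees are tuned to the number of users, which the protocol cannot observe and the miner can inflate. We ask whether a single payment rule that reads only the block can keep all four properties for *every* number of users above the block size. For i.i.d. valuations with a known, positive, Lipschitz density on a bounded interval, we give an exact answer: such a rule exists for some block size if and only if all virtual values are positive. In that case it exists for all sufficiently large block sizes. Our mechanism is deterministic, uses no cryptography or burning, and resists miner deviations on every bid vector. For priors whose virtual value crosses zero once, we find the sharp level of congestion above which truthfulness is still achievable up to an error exponentially small in the block size.

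**Keywords:** Auctions · Mechanism Design · Unknown Number of Bidders

## 1 Introduction

A blockchain records the transactions that entered a block and keeps no trace of those that lost. Its transaction fee mechanism (TFM) must therefore price blockspace without seeing how many users competed for it.

This matters for the Bayesian possibility result of Gafni and Yaish [8]. Their *shading auction* includes the highest bids and charges each winner its equilibrium bid in the pay-as-bid auction. That bid depends on the number of users $n$. If $n$ is hard-wired, truthfulness is lost when demand changes. If $n$ is read from the bids, the miner can raise fees by inventing users. Gafni and Yaish point out the latter attack and suggest cryptographic tools against it.

Yet the winning bids carry information about demand, and faking one of them costs the miner a paying slot. So we ask: *can a TFM calibrate itself from the block alone, and remain exactly truthful at every level of congestion?*

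### 1.1 Our Approach

We consider blocks of $B$ transactions and i.i.d. valuations with a known, positive, Lipschitz density on a bounded interval. Section 2 calls a TFM *admissible* if it never overcharges or over-burns and is efficient, MMIC and OCA-proof. It calls a TFM *demand-oblivious* if it is BIC for all sufficiently large $n$.

**Characterizing demand-obliviousness.** Theorem 3.1 shows that an efficient TFM that never overcharges is demand-oblivious exactly when each winner's fee is an unbiased estimate of the highest losing bid. Such a TFM is automatically BIC for every $n>B$, and its lowest winner almost surely pays its full bid.

**Impossibility.** The miner can exploit an unbiased estimate by exchanging the lowest winner for a fake sample from the prior. In Theorem 4.1 we use this to show that an admissible demand-oblivious TFM requires $B\ge2$ and strictly positive virtual values.

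**Possibility.** Our main result, Theorem 5.1, shows that this is the only obstacle when blocks are large. If virtual values are positive, then for all large $B$ our *self-calibrating auction* is admissible and BIC for every $n>B$. Its MMIC guarantee holds against a miner who sees all bids and may omit or inject any number of them.

**General priors.** Suppose the virtual value crosses zero once, at a price that a fraction $1/\alpha^*$ of users would pay. Theorem 5.7 locates a transition at $n=\alpha^*B$. For fixed $\alpha>\alpha^*$ and large $B$, one admissible TFM serves all $n\ge\alpha B$ with an exponentially small gain from misreporting. Below the transition, serving just two distinct demand ratios forces a constant gain. For the uniform prior on $[0,1]$, we have $\alpha^*=2$.

Proofs omitted from the main text appear in Appendix A.

### 1.2 Related Work

Roughgarden [14] formalized the TFM desiderata. With finite blocks, dominant-strategy truthfulness conflicts with the other requirements [4,5,9], which motivates Bayesian designs. Besides the shading auction [8], these include the mechanism of Chen *et al.* [3]. It is designed for a given number of users and resists collusion between the miner and one user, but resists the miner's own deviations only approximately. Wu *et al.* [16] need only a lower bound on the number of honest users, but rely on multi-party computation. Ganesh *et al.* [10] study Bayesian miners who may run auctions off-chain.

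The closest designs that price from the block alone are those of Lavi *et al.* [12] (see also Yao [17]) and Basu *et al.* [2]. Both charge the lowest included bid, and both are only approximately truthful. The first also leaves slots empty, and the second only approximately deters the miner. We are not aware of an earlier efficient TFM that is exactly BIC and exactly MMIC for all $n>B$. Our impossibility for $B=1$ is in the spirit of Akbarpour and Li's result that credible static auctions must be first-price [1]. Harstad *et al.* [11] study equilibrium bids when the number of rivals is uncertain to the bidders, whereas here it is unknown to the mechanism.

We borrow several ideas. The formula in Theorem 3.1(iv) is the classical unbiased estimator of a truncation point [15]. Our statistic $X$ is a tilted version of the monopolistic revenue of [12]. Lemma 5.3 uses the supporting prices of fractionally subadditive functions [7]. Our zero-sum transfers follow d'Aspremont and Gérard-Varet [6].

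## 2 Model

We follow the myopic, unit-demand setting of [8]. As in the plain model [4,5,14], fees depend only on the contents of the block.

### 2.1 Transaction fee mechanism

A *block* holds at most $B$ bids from $[0,h]$, where $h$ is the highest possible valuation. Larger bids can be treated as $h$. We write $N=B-1$, and list a full block in increasing order as $x=(x_0,\dots,x_N)$. Ties are ordered by a fixed priority.

A TFM consists of an intended allocation rule, a payment rule and a burning rule. The last two are deterministic Borel functions of the sorted block. We write $p(v;z)$ for the payment of a bid $v$ when the other bids in the block are $z$.

A TFM is *ex-post individually rational* (EPIR) if an included bid $v$ pays an amount in $[0,v]$ and excluded bids pay nothing. It is *ex-post burn balanced* (EPBB) if the burn is non-negative and at most the payment. It is *efficient* if it intends to include the $B$ highest bids, or all bids when there are fewer.

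### 2.2 Actors

**Users.** Each of $n$ users submits one bid. An included user's utility is its valuation minus its payment. Valuations are i.i.d. from a distribution $F$ on $[\ell,h]$, where $0\le\ell<h<\infty$. Throughout, its density $f$ is positive and Lipschitz on $[\ell,h]$. We write

$$q=1-F,\qquad \eta=q/f,\qquad \varphi(v)=v-\eta(v).$$

Here $\varphi$ is the virtual value. The function $\eta$ is Lipschitz, and $\eta(v)=\Theta(h-v)$. We do not assume that $\varphi$ is monotone.

Let $F_w$ be $F$ conditioned on exceeding $w$, with $F_h$ the point mass at $h$. We write $\mathbb E_w$ for the expectation over a block made of the bid $w$ and $N$ independent draws from $F_w$.

**Miner.** The miner sees all bids and builds any block out of real and fake bids. Its utility is the real users' payments minus the total burn.

### 2.3 The TFM Desiderata

**Definition 2.1 (Admissibility).** A TFM is *MMIC* if, for every bid vector, the intended block maximizes the miner's utility. It is *OCA-proof* if, for every valuation vector, truthful bids and the intended block maximize the joint utility of the miner and all users. It is *admissible* if it is EPIR, EPBB, efficient, MMIC and OCA-proof.

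**Definition 2.2 (Demand-obliviousness).** A TFM is *$\varepsilon$-BIC at $n$* if, with $n$ users, no user of any valuation gains more than $\varepsilon$ in expectation by misreporting while everyone else is honest. It is *BIC at $n$* if this holds for $\varepsilon=0$. It is *demand-oblivious* if it is BIC at all sufficiently large $n$.

The rules may depend on $F$ and $B$, but not on $n$.

**Remark 2.3.** An admissible TFM burns the same total on all full blocks with bids in $[\ell,h]$ (cf. [8, Theorem 3.1]). Otherwise, users whose valuations form the costlier block could submit the bids of the cheaper one. So the miner compares such blocks by the real users' payments alone.

## 3 Characterizing Demand-oblivious Auctions

Fix a user, and let $Y$ be the $B$-th highest of its rivals' valuations. The user wins by bidding above $Y$, and $Y$ is then the highest losing bid. Given $Y=y$, the other $N$ winners are i.i.d. from $F_y$, whatever $n$ is. The expected fee of a bid $v>y$ is thus

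$$m(v,y)=\mathbb E_{z\sim F_y^N}\,p(v;z).$$

For $w<v$, let $\tilde m(v,w)$ be the expected fee of $v$ when the other winners are $w$ and $N-1$ independent draws from $F_w$.

**Theorem 3.1 (Characterization of demand-obliviousness).** *No efficient EPIR TFM with $B=1$ is demand-oblivious. For an efficient EPIR TFM with $B\ge2$, the following are equivalent.*

*(i) It is demand-oblivious.*

*(ii) $m(v,y)=y$ whenever $\ell\le y<v\le h$.*

*(iii) It is BIC at every $n>B$.*

*(iv) For every $v\in(\ell,h)$ we have $\mathbb E_{z\sim F_v^N}\,p(v;z)=v$. For every $v\in(\ell,h]$ and almost every $w\in(\ell,v)$, we have $\tilde m(v,w)=w-\eta(w)/N$.*

*Proof.* Assume (i), for any $B\ge1$, and fix $v$. With $n>B$ users, the density of $Y$ is proportional to $fq^NF^{n-1-B}$. A user of valuation $\ell$ almost surely loses and pays nothing. By Myerson's payment identity [13], BIC at $n$ forces the interim payment of $v$ to be $\mathbb E[Y\mathbf 1(Y<v)]$. Hence, for some $j_0$ and all integers $j\ge j_0$,

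$$\int_\ell^v\big(m(v,y)-y\big)f(y)q(y)^NF(y)^j\,dy=0.$$

Polynomials in $F$ are dense in $C[\ell,v]$, so $m(v,y)=y$ for almost every $y<v$. Payments are bounded and $F_y^N$ is continuous in total variation, so $m(v,\cdot)$ is continuous. This gives (ii). For $B=1$ the function $m(v,y)$ does not depend on $y$, so (ii) is impossible.

Assume (ii). Given $Y=y$, a user of valuation $t$ who bids $v$ has expected utility $(t-y)\mathbf 1(y<v)$. This is maximized at $v=t$, which gives (iii). Clearly (iii) implies (i).

Finally, conditioning on the lowest rival winner gives

$$q(y)^Nm(v,y)=q(v)^N\,\mathbb E_{z\sim F_v^N}\,p(v;z)+\int_y^vNf(w)q(w)^{N-1}\,\tilde m(v,w)\,dw,$$

while differentiating $wq(w)^N$ gives

$$q(y)^Ny=q(v)^Nv+\int_y^vNf(w)q(w)^{N-1}\Big(w-\frac{\eta(w)}N\Big)dw.$$

Comparing the two identities shows that (ii) and (iv) are equivalent. ∎

**Remark 3.2.** Under (ii), users need not know $n$ either. Truthful bidding stays optimal even for a user who learns $Y$ and all rival bids below it, since the higher rival bids remain i.i.d. from $F_Y$.

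## 4 Impossibility Without Positive Virtual Values

Condition (iv) suggests a simple rule: the lowest winner pays its bid $w$, and all other winners pay $w-\eta(w)/N$. This rule is generally not MMIC. When $w$ lies far below the other bids, the miner gains by replacing it. For some priors, no rearrangement of the fees can remove this temptation.

**Theorem 4.1.** *If an admissible TFM is demand-oblivious, then $B\ge2$ and, for all $w\in[\ell,h)$,*

$$\varphi(w)\ \ge\ I(w):=\int_w^h\Big(\frac{q(t)}{q(w)}\Big)^{B-1}dt.$$

*In particular, $\varphi>0$ on $[\ell,h]$.*

*Proof.* Theorem 3.1 gives $B\ge2$. By (iv) and Fubini's theorem, the following holds for almost every $w$. Under $\mathbb E_w$, the lowest winner pays $w$ on average and each other winner pays $w-\eta(w)/N$ on average.

Take such a $w$, and let the real bids be $w$ and $N$ draws from $F_w$. Honest mining collects $Bw-\eta(w)$ in expectation.

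Let $w'$ be the least of the $N$ draws. The miner can instead omit $w$ and inject a fake bid drawn from $F_{w'}$. Given $w'$, the resulting block has the law of $\mathbb E_{w'}$. Since $w'$ has a density, the real users almost surely have conditional expected payments

$$w'+(N-1)\Big(w'-\frac{\eta(w')}N\Big).$$

The density of $w'$ is $Nfq^{N-1}/q(w)^N$. It gives $\mathbb E\,w'=w+I(w)$ and $\mathbb E\,\eta(w')=N\,I(w)$. So the deviation collects $Nw+I(w)$ in expectation.

By MMIC and Remark 2.3, $Bw-\eta(w)\ge Nw+I(w)$, that is, $\varphi(w)\ge I(w)$. Continuity extends this to all $w<h$. Finally, $\varphi(h)=h>0$. ∎

With two slots, the fees are determined almost everywhere, and we get an explicit criterion.

**Proposition 4.2.** *For $B=2$, an admissible demand-oblivious TFM exists if and only if $2w-\eta(w)$ is non-decreasing on $[\ell,h]$ and $2\ell-\eta(\ell)\ge h$.*

**Example 4.3.** For the uniform prior on $[\ell,h]$, the criterion reads $h\le\frac32\ell$. On $[2,3]$, the lower winner pays its bid $w$ and the higher one pays $2w-3$. The honest revenue $3w-3$ is at least $3$, so a block with only one real user cannot beat it.

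## 5 Demand-oblivious TFMs via Self-calibration

We now show that large blocks make the necessary condition sufficient.

**Theorem 5.1.** *Suppose that $\varphi>0$ on $[\ell,h]$. For all sufficiently large $B$, there is an admissible TFM that burns nothing and is BIC at every $n>B$. For each such $n$, every winner pays within $O(\log^2B/B)$ of the lowest winning bid, except with a probability that is superpolynomially small in $B$.*

By Theorem 3.1(ii), the expected revenue equals that of the $(B+1)$-th price auction. If $\varphi$ is also non-decreasing, this is the revenue of Myerson's optimal auction [13], simultaneously for all $n>B$. Combining Theorems 4.1 and 5.1 answers our question.

**Corollary 5.2.** *The following are equivalent:*

1. *$\varphi>0$ on $[\ell,h]$.*
2. *Some block size admits an admissible demand-oblivious TFM.*
3. *All sufficiently large block sizes admit one.*

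For uniform priors, the condition is $h<2\ell$.

### 5.1 A Sufficient Condition for MMIC

The miner is deterred if every set of bids pays at least its marginal contribution to the revenue. For a full block $x$ and a set of positions $T$, let $x^T$ be the block obtained by replacing the bids in $T$ with $\ell$.

**Lemma 5.3.** *Let $p$ be a Borel payment rule on full blocks with bids in $[\ell,h]$, such that $0\le p_j(x)\le x_j$. Suppose that its total $\mu(x)=\sum_jp_j(x)$ is continuous and non-decreasing in every bid, and that*

$$\sum_{j\in T}p_j(x)\ \ge\ \mu(x)-\mu(x^T)\qquad\text{for all }x\text{ and }T.\tag{1}$$

*Then $p$ extends to an admissible TFM that burns nothing.*

### 5.2 The Self-calibrating Auction

Assume $\varphi>0$ on $[\ell,h]$. Then $\ell>0$ and $\kappa:=\max_v\eta(v)/v\in(0,1)$. Let $s_0=1-\ell/(2h)$. Since $(1-s_0)^\kappa>1-s_0$, we can fix $\theta<1<\rho$, both close to $1$, such that

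$$(1-\theta)h\le\ell/2,\qquad\rho s_0<1,\qquad(1-\rho s_0)^\kappa>1-\theta s_0.\tag{2}$$

Set $\lambda=\lceil\log^2B\rceil$, $\delta=B^{-1/2}$ and $C=B^{1/4}$. All asymptotics are for $B\to\infty$. They are uniform over bids, with constants that depend only on $F$.

For a full block $x$ with bids in $[\ell,h]$, write $w=x_0$ and define

$$X=\max_{0\le j\le N}\Big(1-\frac{\theta j}B\Big)x_j,\qquad Z=\max_{0\le j\le N}\,(x_j-\delta j).$$

Let $J$ be the smallest index attaining $X$. For large $B$, we have $w\le Z\le X\le h$.

Both statistics stand in for the lowest bid, but no single bid can move them much. The revenue will be roughly $BX$. Removing one bid lowers $BX$ by at most $\theta x_J$, which leaves room for (1). Positive virtual values keep $X$ close to $w$ on typical blocks. We cancel the remaining bias with a rebate that depends on $Z$.

**Lemma 5.4 (Calibration).** *For large $B$, there is an $O(\lambda)$-Lipschitz function $a:[\ell,h]\to[0,\infty)$ with $a(h)=0$ such that*

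$$\mu(x):=(B-C)X+CZ-a(Z)$$

*satisfies $\mathbb E_w\,\mu=Bw-\eta(w)$ for all $w\in[\ell,h]$.*

This is the expected revenue that Theorem 3.1 demands. It remains to divide it so that each individual fee is unbiased.

**Definition 5.5 (Self-calibrating auction).**

**Intended allocation rule:** include the $B$ highest bids.

**Payment rule:** for a full block with bids in $[\ell,h]$, let $\tilde w=w-a(w)/N$. First split $\mu(x)$ into provisional fees $p^\circ_j$, with $p_0^\circ=w$.

- If $J\le B^{3/4}$, positions $1\le j<J$ pay $\tilde w$, and positions $j\ge\max(J,1)$ share the rest equally.
- If $J>B^{3/4}$, positions $j\ge J$ pay $x_J-\delta$, and positions $1\le j<J$ share the rest equally.

For $j\ge1$, call $p_j^\circ-\tilde w$ the *surcharge* of position $j$. For $v\ge w$, let $d(v,w)$ be the expected surcharge of $v$ in a block made of $w$ (at position $0$), $v$, and $N-1$ independent draws from $F_w$. The final fees are $p_0=w$ and, for $j\ge1$,

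$$p_j=p_j^\circ+\tau_j,\qquad\tau_j=-d(x_j,w)+\frac1{N-1}\sum_{i\notin\{0,j\}}d(x_i,w).$$

All other blocks are priced by the extension of Lemma 5.3.

**Burning rule:** nothing is burnt.

The transfers $\tau_j$ sum to zero, so they leave the revenue unchanged. Each one cancels the dependence of a user's expected fee on its own bid. The delicate step in the proof of Theorem 5.1 is to show that they never push a fee above its bid, since the available slack can be as small as order $1/B$.

### 5.3 Guarantees for General Priors

Every prior has positive virtual values near the top of its support, because $\varphi(h)=h$. Running our auction on that part gives a guarantee for all priors in our model.

**Corollary 5.6.** *Let $r\in[\ell,h)$ be such that $\varphi>0$ on $[r,h]$. For all sufficiently large $B$, one admissible TFM is $\varepsilon_n$-BIC at every $n>B$, where*

$$\varepsilon_n=h\cdot\Pr\big[\mathrm{Bin}(n-1,q(r))<B\big].$$

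The congestion needed to make this error small cannot be reduced.

**Theorem 5.7.** *Suppose that for some $r^*\in(\ell,h)$, we have $\varphi<0$ on $[\ell,r^*)$ and $\varphi>0$ on $(r^*,h]$. Let $\alpha^*=1/q(r^*)$.*

1. *For every $\alpha>\alpha^*$ and all large $B$, one admissible TFM is $e^{-\Omega(B)}$-BIC at all $n\ge\alpha B$.*
2. *For all $1<\alpha<\alpha'\le\alpha^*$ there is $\varepsilon>0$ such that, for all large $B$, no admissible TFM is $\varepsilon$-BIC at both $\lfloor\alpha B\rfloor$ and $\lfloor\alpha'B\rfloor$.*

## 6 Discussion

**Moderate block sizes.** Theorem 5.1 is an existence result. Its proof needs $B^{1/4}$ to dominate $\log^2B$, so the block sizes it certifies are far from practical. Proposition 4.2 shows that two slots can suffice. The exact condition for each fixed $B\ge3$ remains open.

**What the protocol must know.** We remove the dependence on $n$, but the fees still depend on $F$. It would be interesting to know which families of priors a single rule can serve, and whether the result extends to unbounded supports.

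**Scope of the guarantees.** Our auction is MMIC and OCA-proof on all inputs, but we claim truthfulness only for $n>B$ and for users who submit one bid. We do not claim side-contract-proofness. Our impossibility results concern efficient TFMs, and giving up efficiency may allow more priors.

## A Proofs

### Proof of Lemma 5.3

Call a bid *eligible* if it is at least $\ell$. Let $\mathcal K$ be the closure of the graph $\{(x,p(x))\}$, which is compact. By (1) and the continuity of $\mu$, every $(x,\pi)\in\mathcal K$ satisfies

$$0\le\pi_j\le x_j,\qquad\sum_{j\notin T}\pi_j\le\mu(x^T)\quad\text{for all }T.$$

Let $c$ be a list of at most $B$ eligible bids. A *charge* for $c$ is obtained as follows. Pick $(x,\pi)\in\mathcal K$, and match some entries of $c$ to distinct positions $j$, each with $x_j$ at most the matched entry. An entry matched to $j$ pays $\pi_j$, and unmatched entries pay $0$. The charges for $c$ form a non-empty compact set. Let $\Gamma(c)$ be their largest total. Three properties follow.

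- Adding or raising a bid cannot decrease $\Gamma$.
- Restricting a charge to a sublist gives a charge for that sublist.
- If $c$ has $B$ entries, then $\Gamma(c)=\mu(c)$. Indeed, $p(c)$ is a charge. Conversely, a charge whose unmatched positions are $T$ has total at most $\mu(x^T)\le\mu(c)$, by monotonicity.

The TFM includes the $B$ highest bids and burns nothing. Ineligible bids pay $0$. The list $c$ of eligible bids in the block pays $p(c)$ if it has $B$ entries. Otherwise it pays the lexicographically largest charge with total $\Gamma(c)$. This selection is Borel, as the charge correspondence has a compact graph.

The TFM is EPIR and EPBB. It is OCA-proof because it is efficient and burns nothing.

For MMIC, consider any block, and let $c'$ list its real eligible bids. Their payments form a charge for $c'$, so the miner earns at most $\Gamma(c')$. The list $c^*$ of eligible bids in the intended block is obtained from $c'$ by raising and adding bids. So $\Gamma(c')\le\Gamma(c^*)$, which is the honest revenue. ∎

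### Proof of Proposition 4.2

*Necessity.* By Theorem 3.1(iv) and EPIR, for almost every block $w<v$ the lower bid pays $w$ and the higher pays $w-\eta(w)$. The total is $2w-\eta(w)$. We use MMIC and Remark 2.3 twice.

With real bids $w'<w<v$, the miner may include $w'$ in place of $w$. So $2w'-\eta(w')\le2w-\eta(w)$ for almost all $w'<w$.

With real bids $w<v$, the miner may include $v$ and a higher fake bid. So $v\le2w-\eta(w)$ for almost all $w<v$. Continuity of $\eta$ gives both conditions.

*Sufficiency.* Let $p_0=x_0$ and $p_1=x_0-\eta(x_0)$. The total $\mu=2x_0-\eta(x_0)$ is continuous, non-decreasing and at least $h$. In particular $p_1\ge h-x_0\ge0$.

Condition (1) says that the bids outside $T$ pay at most $\mu(x^T)$. This is an equality for empty $T$. Otherwise those bids pay at most $h\le\mu(x^T)$. Now apply Lemma 5.3 and Theorem 3.1. ∎

### Typical blocks

Call a quantity *negligible* if it is $O(B^{-c})$ for every constant $c$.

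For $w\in[\ell,h]$ and $u\in[0,1]$, define $Q(w,u)$ by $q(Q(w,u))=(1-u)q(w)$. If $u$ is uniform, then $Q(w,u)$ has law $F_w$. Since $f$ is positive and Lipschitz,

$$0\le Q(w,u)-w=O(\eta(w)u),\qquad\partial_wQ(w,u)=\frac{(1-u)f(w)}{f(Q(w,u))}=1+O(u).\tag{3}$$

Integrating $f(v)/q(v)\ge1/(\kappa v)$ from $w$ to $Q(w,u)$ gives, for $u<1$,

$$Q(w,u)\le w(1-u)^{-\kappa}.\tag{4}$$

For $M\in\{N-1,N\}$, call a sorted sample $u_1\le\dots\le u_M$ *typical* if $u_j\le\rho j/B$ for all $\lambda\le j\le M$.

A sample of $M$ independent uniforms is atypical with negligible probability. Indeed, when $\rho j<B$, a Chernoff bound gives $\Pr[\mathrm{Bin}(M,\rho j/B)<j]\le e^{-\Omega(j)}$, and we sum over $j\ge\lambda$.

Inserting any point of $[0,1]$ into a typical sample of size $N-1$ gives a typical sample of size $N$. This holds because insertion only lowers order statistics, and $\rho N/B\ge1$ for large $B$.

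**Claim A.1.** *Fix a typical sample of size $N$, and let $x_0=w$ and $x_j=Q(w,u_j)$. For large $B$ and every $w\in[\ell,h]$,*

$$J<\lambda,\qquad Z=w,\qquad0\le X-w=O(\eta(w)\lambda/B).$$

*Moreover, $X-w$ is an $O(\lambda/B)$-Lipschitz function of $w$.*

*Proof.* Let $j\ge\lambda$ and $s=j/B$. We show that $(1-\theta s)x_j<w$.

The function $(1-\rho s)^\kappa-(1-\theta s)$ is concave on $[0,s_0]$. It vanishes at $0$ and is positive at $s_0$ by (2), so it is positive on $(0,s_0]$. For $s\le s_0$, inequality (4) therefore gives

$$(1-\theta s)x_j\le w(1-\theta s)(1-\rho s)^{-\kappa}<w.$$

For $s>s_0$, we have $(1-\theta s)x_j\le(1-\theta)h+(1-s)h<\ell\le w$.

Thus only indices $j<\lambda$ can attain $X$. For these, $u_j\le u_\lambda\le\rho\lambda/B$. By (3), each term $(1-\theta j/B)x_j-w$ is at most $O(\eta(w)\lambda/B)$ and has derivative $O(\lambda/B)$ in $w$. Taking the maximum proves the statements about $X$.

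Finally, $u_j\le\rho\lambda j/B$ for every $j\ge1$. So $x_j-w=O(\lambda j/B)<\delta j$, and $Z=w$. ∎

### Proof of Lemma 5.4

Generate the block as in Claim A.1 from $N$ independent uniforms. For every sample, typical or not, (3) shows that $X$ and $Z$ are $O(1)$-Lipschitz in $w$. Both equal $h$ at $w=h$.

The identity $\mathbb E_w\,\mu=Bw-\eta(w)$ is equivalent to

$$\mathbb E_w\,a(Z)=g(w),\qquad g(w):=\eta(w)+\mathbb E_w\big[(B-C)(X-w)+C(Z-w)\big].$$

Here $g\ge\eta$ and $g(h)=0$. By Claim A.1, and since atypical samples have negligible probability, $g$ is $O(\lambda)$-Lipschitz.

Consider the Banach space of Lipschitz functions on $[\ell,h]$ that vanish at $h$, normed by the Lipschitz constant. Let $(\mathcal Aa)(w)=\mathbb E_w\,a(Z)$. Since $Z=w$ on typical samples,

$$(\mathcal Aa-a)(w)=\mathbb E\big[(a(Z)-a(w))\,\mathbf 1(\text{atypical})\big].$$

The event does not depend on $w$, so $\mathcal A-\mathrm{Id}$ has negligible operator norm. By the Neumann series, $a=\mathcal A^{-1}g$ exists and $\|a-g\|$ is negligible.

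Thus $a$ is $O(\lambda)$-Lipschitz. Also, $|a(w)-g(w)|\le\|a-g\|(h-w)\le\eta(w)$ for large $B$. Since $g\ge\eta$, we get $a\ge0$. ∎

### Proof of Theorem 5.1

We check that Definition 5.5 satisfies Theorem 3.1(iv) and the hypotheses of Lemma 5.3. Throughout, $B$ is large. Note that $a=O(\lambda)$.

*(The fees are unbiased.)* The provisional fees sum to $\mu$, and the lowest is $w$. By symmetry and Lemma 5.4,

$$\bar d(w):=\mathbb E_{v\sim F_w}\,d(v,w)=\frac{\mathbb E_w\,\mu-w}N-\tilde w=\frac{a(w)-\eta(w)}N.\tag{5}$$

Hence, for $w<v$,

$$\tilde m(v,w)=\tilde w+d(v,w)-d(v,w)+\bar d(w)=w-\frac{\eta(w)}N.$$

The lowest winner pays its bid, so (iv) holds.

*(The revenue is monotone and insensitive.)* The function $z\mapsto Cz-a(z)$ is non-decreasing and $2C$-Lipschitz, because $a$ is $O(\lambda)$-Lipschitz and $\lambda=o(C)$. So $\mu$ is continuous and non-decreasing in every bid.

Fix $x$ and $T$, and let $t_j$ count the positions in $T$ that are at least $j$. At least $B-j-t_j$ bids of $x^T$ are at least $x_j$. So either $j+t_j=B$, or the bid in position $j+t_j$ of $x^T$ is at least $x_j$. Applying this to the indices attaining $X$ and $Z$ gives

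$$X(x^T)\ge X(x)-\frac{\theta t_Jx_J}B,\qquad Z(x^T)\ge Z(x)-\delta|T|.$$

When $j+t_j=B$, these bounds hold because their right-hand sides are at most $(1-\theta)h$ and $h-\delta B$, respectively, and both are below $\ell$. Therefore

$$\mu(x)-\mu(x^T)\le\theta x_Jt_J+2B^{-1/4}|T|.$$

So (1) will follow from

$$p_j\ge\theta x_J\mathbf 1(j\ge J)+2B^{-1/4}\qquad\text{for all }j.\tag{6}$$

*(The provisional fees.)* Let $k=B-J$ and $D=C(X-Z)+a(Z)$. Then $a(Z)\le D=O(B^{1/4})$ and

$$\mu=BX-D=kx_J+(1-\theta)Jx_J-D.$$

There are three cases.

**(a)** $J=0$. Then $X=Z=w$, and all positions $j\ge1$ pay $\tilde w$.

**(b)** $1\le J\le B^{3/4}$. Positions $1\le j<J$ pay $\tilde w$. Positions $j\ge J$ pay $x_J-H/k$, where

$$H=J\big(w-(1-\theta)x_J\big)-(J-1)\frac{a(w)}N+D.$$

By (2), $w-(1-\theta)x_J\ge\ell/2$. Also $a(w)/N=o(1)$. Hence $\ell/3+a(Z)\le H=O(B^{3/4})$. Since $B/2\le k\le N$,

$$x_J-O(B^{-1/4})\ \le\ p_j^\circ\ \le\ x_J-\frac{\ell/3+a(Z)}N\qquad(j\ge J).\tag{7}$$

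**(c)** $J>B^{3/4}$. Positions $j\ge J$ pay $x_J-\delta$. Positions $1\le j<J$ pay

$$\frac{(1-\theta)Jx_J+k\delta-D-w}{J-1}=(1-\theta)x_J+O(B^{-1/4}).$$

In particular, all surcharges are $O(1)$.

On a block generated by a typical sample, Claim A.1 puts us in case (a) or (b) with $Z=w$. Then $\mu-w-N\tilde w=(B-C)(X-w)$. So the surcharge is $0$ for $1\le j<J$, and for $j\ge\max(J,1)$ it is

$$\frac{(B-C)(X-w)}{B-\max(J,1)}=\big(1+O(B^{-3/4})\big)(X-w).\tag{8}$$

*(The transfers are small.)* We show that $d(v,w)=O(\lambda/B)$. We also show that, for some non-negative $\zeta(w)=o(\eta(w)/B)$,

$$-\zeta(w)\le d(v,w)\le\bar d(w)+\zeta(w)\ \text{ for all }v,\qquad d(v,w)\ge\bar d(w)-\zeta(w)\ \text{ for }v\ge w+\delta/2.\tag{9}$$

If $h-w\le\theta h/B$, then $J=0$ in every block whose lowest bid is $w$. So $d(\cdot,w)=0$, and we take $\zeta(w)=0$.

Otherwise $\eta(w)=\Omega(1/B)$, so negligible quantities are $o(\eta(w)/B)$. Generate the $N-1$ random bids in the definition of $d$ from a uniform sample $u$. Let $X^h$ be the value of $X$ when $v=h$, and put

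$$\xi=\mathbb E\big[(X^h-w)\mathbf 1(u\text{ typical})\big].$$

If $u$ is typical, then Claim A.1 applies to the whole block, for every $v$. In particular, $\xi=O(\eta(w)\lambda/B)$. By (8) and the monotonicity of $X$, the surcharge of $v$ then lies between $0$ and $(1+O(B^{-3/4}))(X^h-w)$.

Call $v$ *high* if $v>Q(w,\rho\lambda/B)$. If $v$ is high and $u$ is typical, then $v$ occupies a position above $\lambda$, and the bids in positions $0,\dots,\lambda$ do not depend on $v$. So $X=X^h$, and the surcharge of $v$ is $(1+O(B^{-3/4}))(X^h-w)$.

Atypical samples contribute negligibly, and $\xi B^{-3/4}=o(\eta(w)/B)$. So, up to errors $o(\eta(w)/B)$, we have $0\le d(v,w)\le\xi$ for all $v$, and $d(v,w)=\xi$ for high $v$. A draw from $F_w$ is high with probability $1-\rho\lambda/B$. Hence $\bar d(w)=\xi+o(\eta(w)/B)$. By (3), every $v\ge w+\delta/2$ is high. This proves (9) and the bound $d=O(\lambda/B)$.

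For large $B$ we have $2\zeta(w)\le\eta(w)/N$. Combining (5) and (9) gives

$$|\tau_j|=O(\lambda/B),\qquad\tau_j\le\bar d(w)+2\zeta(w)\le\frac{a(w)}N,\tag{10}$$

$$\tau_j\le2\zeta(w)=o(1/B)\quad\text{whenever }x_j\ge w+\delta/2.\tag{11}$$

*(No fee exceeds its bid.)* Position $0$ pays its bid. By (10), a position with provisional fee $\tilde w$ pays at most $w$.

Consider a position $j\ge J$ in case (b). If $Z=w$, then (7) and (10) give $p_j\le x_J$. If $Z>w$, then $x_i>w+\delta i$ for some $i\ge1$, and so

$$x_j\ge x_J\ge X\ge x_i-\frac{\theta hi}B\ge w+\frac\delta2.$$

By (11), $\tau_j\le\ell/(3N)$. Since $a(Z)\ge0$, (7) again gives $p_j\le x_J\le x_j$.

In case (c), positions $j\ge J$ pay at most $x_J-\delta+O(\lambda/B)\le x_J$. Positions $1\le j<J$ pay at most $\ell/2+o(1)\le\ell$.

*(Every fee covers its marginal contribution.)* In all three cases, positions $j\ge J$ pay at least

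$$x_J-o(1)\ge\theta x_J+(1-\theta)\ell-o(1).$$

All other positions pay at least $(1-\theta)\ell-o(1)$. As $(1-\theta)\ell$ is a positive constant, (6) holds. In particular, all fees are non-negative.

Lemma 5.3 now gives an admissible TFM without burning, and Theorem 3.1 shows that it is BIC at every $n>B$.

*(The fees are nearly uniform.)* For any $n>B$, given the lowest winning bid $w$, the other winners are i.i.d. from $F_w$. Except with negligible probability, they come from a typical sample. Claim A.1, (8) and (10) then give $p_j=w+O(\lambda/B)$ for all $j$. ∎

### Proof of Corollary 5.6

The prior $F_r$ has a positive Lipschitz density on $[r,h]$, and the same virtual values there as $F$. Use the TFM that Theorem 5.1 gives for $F_r$. By the proof of Lemma 5.3, it is admissible on all bid vectors, including those with bids below $r$.

Given $Y=y\ge r$, the other winners are i.i.d. from $F_y$. So every winning bid pays $y$ in expectation, and truthful bidding is optimal.

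When $Y<r$, truthful bidding yields utility at least $0$, and any bid yields at most $h$. Finally, $\Pr[Y<r]=\Pr[\mathrm{Bin}(n-1,q(r))<B]$. ∎

### Proof of Theorem 5.7

*Part 1.* Choose $r>r^*$ with $\alpha q(r)>1$. Apply Corollary 5.6 and a Chernoff bound.

*Part 2.* Let $n=\lfloor\alpha B\rfloor$ and $n'=\lfloor\alpha'B\rfloor$, and suppose that an admissible TFM is $\varepsilon$-BIC at both. Let $P_n$ be a user's ex-ante expected payment when there are $n$ truthful users. Let $P_n^*$ be the same quantity in the $(B+1)$-th price auction.

A miner facing $n$ users can draw $n'-n$ fake bids from $F$ and build the intended block for the combined bids. The real users then pay $nP_{n'}$ in expectation. By MMIC and Remark 2.3, $P_{n'}\le P_n$.

Next we compare $P_n$ with $P_n^*$. Let $U(v)$ and $G(v)$ be the truthful interim utility and winning probability with $n$ users. Then $U(\ell)=0$, and $\varepsilon$-BIC gives

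$$U(v')\ge U(v)+(v'-v)G(v)-\varepsilon\qquad\text{for all }v,v'\in[\ell,h].$$

Apply this in both directions along a partition of $[\ell,v]$ into $M$ equal intervals. As $G$ is non-decreasing with values in $[0,1]$,

$$\Big|U(v)-\int_\ell^vG\Big|\le M\varepsilon+\frac hM.$$

The integral is the interim utility in the $(B+1)$-th price auction, which has the same allocation. So $|P_n-P_n^*|\le M\varepsilon+h/M$, and likewise for $n'$. Together with $P_{n'}\le P_n$, this gives

$$P_{n'}^*-P_n^*\le2\Big(M\varepsilon+\frac hM\Big)\qquad\text{for every integer }M\ge1.\tag{12}$$

Define $y$ and $y'$ by $q(y)=1/\alpha$ and $q(y')=1/\alpha'$, so that $\ell<y<y'\le r^*$. As $B\to\infty$, the $(B+1)$-th highest of $n$ valuations converges in probability to $y$. Hence $P_n^*\to yq(y)$, and similarly $P_{n'}^*\to y'q(y')$.

The derivative of $vq(v)$ is $-f(v)\varphi(v)$, which is positive below $r^*$. So the left side of (12) tends to a positive constant. Choosing $M$ large and then $\varepsilon$ small contradicts (12) for all large $B$. ∎
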